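\documentclass[11pt]{article}
\usepackage[letterpaper,text={6.6in,9.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist{itemsep=0mm,topsep=1mm}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}

\title{Coloring Despite Duplication:\\ Equilibrium With No Global Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the size $n$ of a synchronous network is unknown, a rational agent can pose as a whole subnetwork with invented ids. We ask what can still be computed in equilibrium, and show that for Coloring the answer depends on what the agents care about.

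If every agent wants a particular color for itself, no algorithm is an ex-post equilibrium on all $2$-connected networks, whatever lower bound on $n$ is known. On rings with at least $100$ agents there is an exact ex-post equilibrium, and it needs no upper bound on $n$.

If agents care only about the colors of others, no knowledge is needed at all. We give an algorithm that colors every connected network, assigns an agent of degree $d$ a color of size $O(d^4)$, and is \emph{duplication-proof}: no coalition, with any number of duplicates and unlimited computing power, can raise the probability of any coloring of the honest agents.

We also show that the output of every duplication-proof algorithm is a non-signaling, $1$-dependent distribution, and that on chordal networks every such distribution (finite and rational) can be produced. For maximum degree $\Delta$, a duplication-proof independent set can contain each agent with probability $(\Delta-1)^{\Delta-1}/\Delta^\Delta$, Shearer's threshold for the Lov\'asz Local Lemma, and this is optimal.
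\end{abstract}

\section{Introduction}

A rational agent follows a distributed algorithm only if no deviation pays. One deviation is especially hard to detect. An agent can invent other agents, together with the links among them, and speak for all of them \cite{Douceur}. Afek, Rafaeli and Sulamy \cite{ARS} studied this \emph{duplication} and asked how much the agents must know in advance about $n$, the size of the network, for an equilibrium to exist.

The case of no knowledge was left largely unresolved. Two problems were shown to be solvable in it, Orientation and Ring Partition, and both come down to independent coin tosses on edges. The authors asked whether any less limited problem is solvable, and what distinguishes the solvable problems from the rest. The natural test case is Coloring. An impossibility theorem for it is stated in \cite{ARS}, but the later version \cite{AMRS} lists Coloring with unknown $n$ as an open question.

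We first treat Coloring as it is posed there, with each agent preferring one color for itself. We prove that no algorithm is an equilibrium \emph{ex post}, that is, in every $2$-connected network and for all preferences. On rings of at least $100$ agents, however, we construct an exact equilibrium. It is an equilibrium under every prior on such rings, including priors of infinite support, for which Knowledge Sharing is impossible \cite{AMRS}. In particular, no impossibility argument for Coloring can apply to rings of every size.

Our main positive result is that an agent's preference for its own color is the only obstacle. There is a Coloring algorithm for all connected networks in which cheaters can make the execution fail, but cannot make any coloring of the honest agents more likely. This holds even for an honest agent all of whose neighbors cheat, although its color must differ from theirs. The agents need to know nothing about the size, the topology or the maximum degree. We call such an algorithm \emph{duplication-proof}. It yields a problem that requires $\Omega(\log^* n)$ rounds and has an equilibrium on all $2$-connected networks, for all preferences of the agents over their own outputs.

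The main tool is a sequence of \emph{duels}. Each candidate for a color carries a weight. Two conflicting neighbors hold a lottery in which one weight drops to zero and the other grows, so that both are unchanged in expectation. An honest agent therefore loses nothing by dueling an invented opponent. The difficulty is to keep the weights bounded for every result of the lotteries, and to turn them into colors without losing this fairness.

Finally we ask which problems have duplication-proof algorithms. We give a condition that is necessary on all networks and sufficient on chordal ones, and derive an exact threshold for independent sets. Table~\ref{tbl} lists the results. Throughout,
\[
\kappa_\Delta=\frac{\Delta^\Delta}{(\Delta-1)^{\Delta-1}}<e\Delta \qquad (\Delta\ge2).
\]

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Problem & Networks & Possible & Theorem\\ \hline
\multicolumn{4}{|c|}{\emph{Ex-post equilibrium, each agent prefers a color for itself}}\\ \hline
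Coloring & $2$-connected, $n\ge\alpha$ & $\times$ & \ref{thm:imp}\\
Coloring & all rings & $\times$ & \ref{thm:imp}\\
Coloring & rings, $n\ge100$ & \checkmark & \ref{thm:ring}\\ \hline
\multicolumn{4}{|c|}{\emph{Duplication-proof algorithms}}\\ \hline
Coloring with colors $O(\deg^4)$ & all connected & \checkmark & \ref{thm:color}\\
Coloring with fewer than $\kappa_\Delta$ colors & degree $\le\Delta$ & $\times$ & \ref{thm:shearer}\\
Independent set of density $p$ & degree $\le\Delta$ & iff $p\le1/\kappa_\Delta$ & \ref{thm:shearer}\\
Given finite rational distributions & chordal & iff local & \ref{thm:char}\\ \hline
\end{tabular}
\caption{What is possible with no upper bound on $n$.}
\label{tbl}
\end{table}

\subsection{Related Work}

Abraham, Dolev and Halpern \cite{ADH} introduced Leader Election among rational agents, and Afek et al.\ \cite{AGLS} developed building blocks for this setting. From these works we take the joint lottery by simultaneous messages and the initial mapping of the network. Duplication is studied in \cite{ARS,AMRS,BSW}; the Coloring equilibria of \cite{ARS,AMRS} need either $n$ or a finite upper bound on it. Yifrach and Mansour \cite{YM} call a leader election unbiased if no deviation makes any leader more likely. Duplication-proofness is the analogous requirement for individual outputs.

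Holroyd and Liggett \cite{HL} discovered $1$-dependent colorings of the line. Finitely dependent colorings were later found for cycles \cite{HHL} and for graphs of bounded degree, the latter with $2^{O(\Delta^2)}$ colors \cite{Timar}. They also arise in quantum distributed computing \cite{Akbari,FLS}. These works construct distributions, or sample them with obedient processors. Here the sampling itself is under attack. The constant $\kappa_\Delta$ and the distribution of our independent set are due to Shearer \cite{Shearer}; see also \cite{SS}. The lower bound in Theorem~\ref{thm:shearer} applies his tree recursion, which \cite{HL} used to bound the number of colors in a $1$-dependent coloring. The new parts of that theorem are the reduction from duplication-proofness and the matching algorithm.

Lemma~\ref{lem:product} is a network version of the product bounds for coin flipping \cite{GGL,ABDR}. Our color lists are Linial's \cite{Linial}, and the integral in \eqref{eq:phi} is a multilinear extension in the sense of Owen \cite{Owen}, used outside the unit cube.

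\section{Model}

A \emph{network} is a finite connected simple graph $G=(V,E)$ with $n\ge2$ agents, whose ids are distinct positive integers. All a-priori knowledge is expressed by a class $\cG$ of networks that is known to contain $G$. A class described by its graphs contains all assignments of ids to them.

Agents have private randomness and unlimited computing power, and they exchange finite messages over private links in synchronous rounds. As in \cite{ARS}, the messages of a round are simultaneous: nobody sees them before sending its own. An agent may \emph{abort}, after which it sends nothing and has no output. When all agents follow an algorithm for $\cG$, it must end with a legal output vector with probability $1$, on every $G\in\cG$. We write $o_A$ for the outputs of a set $A$ of agents, and $\mu_G$ for the distribution of $o_V$.

An agent starts with its id, its input if it has one, and a \emph{name} for each link. The name is the id of the neighbor, if the neighbor is honest. A cheater chooses the name on each of its links separately and may send arbitrary messages, so it can simulate any subnetwork. Following \cite{ARS}, we assume that invented ids do not collide with real ones. Precisely, a cheater never uses the id of an honest agent as its name. A coalition of cheaters acts as a single entity.

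\subsection{Coloring and Equilibrium}

In Coloring, each agent outputs a positive integer, and the outputs are legal if adjacent agents output different colors. Each agent $a$ has a private preferred color $p_a$, which can be any color. Its utility is $1$ if the outputs are legal and $o_a=p_a$, and $0$ otherwise.

\begin{definition}[Equilibrium]
An algorithm is an \emph{$\eps$-equilibrium on $\cG$} if, for every $G\in\cG$ and all preferences, no single agent can raise its expected utility by more than $\eps$ by deviating. A $0$-equilibrium is an \emph{equilibrium}.
\end{definition}

This is the ex-post notion. An equilibrium in this sense is a Bayes--Nash equilibrium under every prior on networks and preferences, and conversely. Our positive results therefore hold for all priors. Theorem~\ref{thm:imp} does not exclude an algorithm tailored to one particular prior.

\subsection{Duplication-Proof Algorithms}

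For the next notion, agents have no inputs.

\begin{definition}[Duplication-Proof]
An algorithm for $\cG$ is \emph{duplication-proof} if for every $G\in\cG$, every nonempty set $H$ of honest agents, every strategy of the coalition $V\setminus H$, and every vector $x$,
\[
\Pr[\text{the agents of $H$ output } x]\ \le\ \mu_G(o_H=x).
\]
\end{definition}

Consider a cheater that gets utility $0$ from a failure, and otherwise a nonnegative function of the honest agents' outputs. Whatever this function is, the cheater cannot gain by deviating from a duplication-proof algorithm.

\section{Impossibility With No Knowledge}

Here we prove that Coloring has no equilibrium on general networks. We start with a lemma that is used throughout the paper.

\subsection{Attacks on Separated Groups}

Let $X$ be a set of output vectors for a group $A$ of agents. The \emph{forcing probability} $f(A,X)$ is the supremum, over the strategies of $V\setminus A$, of the probability that $A$ outputs a vector in $X$. Groups are \emph{separated} if they are disjoint and no edge joins two of them.

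\begin{lemma}\label{lem:product}
Let $A_1,\dots,A_k$ be separated groups that follow an algorithm, and let the other agents behave arbitrarily. Let $\xi_i$ indicate that $A_i$ outputs a vector in $X_i$. Let $\zeta_1,\dots,\zeta_k$ be independent bits with $\Pr[\zeta_i=1]\ge f(A_i,X_i)$. Then $\mathbb{E}\,\psi(\xi)\le\mathbb{E}\,\psi(\zeta)$ for every increasing $\psi:\{0,1\}^k\to\{0,1\}$.
\end{lemma}

\begin{proof}
Fix the randomness of the other agents. By monotone convergence it suffices to count only outputs made by some round $T$. Extend $\psi$ to $[0,1]^k$ so that it is affine in each variable. The extension is increasing, and its value at $z$ is the expectation of $\psi$ on independent bits with means $z_i$.

The \emph{history} of $A_i$ consists of the names and messages on the links that leave it. Let $F_i(t)$ be the supremum probability with which $\xi_i=1$ can still be forced, given the history of $A_i$ after round $t$. Then $F_i(0)\le f(A_i,X_i)$.

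The event that the $k$ histories take given values is a product of $k$ events, the $i$th of which concerns only the randomness of $A_i$. So given all the histories, the groups are independent, and each is conditioned only on its own history. In the next round their incoming messages are determined, and their outgoing messages are independent. Hence the $F_i(t+1)$ are conditionally independent, with means at most $F_i(t)$. It follows that $\psi(F_1(t),\dots,F_k(t))$ is a supermartingale. At time $T$ it equals the conditional expectation of $\psi(\xi)$.
\end{proof}

\subsection{Impossibility of Coloring}

\begin{theorem}\label{thm:imp}
For every $\alpha$ there is an $\eps>0$ such that Coloring has no ex-post $\eps$-equilibrium on the $2$-connected networks with at least $\alpha$ agents. On the class of all rings it has no ex-post $\frac1{200}$-equilibrium.
\end{theorem}

\begin{proof}
Let $m=s=\max(\alpha,4)$ for the first claim, and $m=2$, $s=4$ for the second. Suppose that $\Lambda$ is an $\eps$-equilibrium. Call one color \emph{red}, and let $K$ be a large integer.

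\paragraph{Gadgets.}
Take a ring of $s$ agents in which two adjacent agents $v,w$ prefer red. Let $g_v,g_w$ be their other neighbors. Let the preferences of $g_v$ and $g_w$ range over $2K$ colors other than red, and fix all remaining preferences. For each of the $4K^2$ choices, one of $v,w$ outputs red with probability at most $1/2$. Say that this holds for $v$ in at least half of the choices. We can then fix the preference of $g_w$ so that it holds for $K$ preferences of $g_v$, which we call \emph{admissible}.

Deleting $v$ leaves a path, called a \emph{gadget}, with \emph{head} $w$ and \emph{tail} $g_v$. The gadget is \emph{clear} if it outputs a proper coloring in which neither end is red. Agent $v$ can play any strategy against the gadget and then output red, and it gets utility $1$ whenever the gadget is clear. So for every admissible preference, the forcing probability of being clear is at most $\varphi=1/2+\eps$.

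\paragraph{Networks.}
Let $G_0$ be the complete bipartite network on $a_1,\dots,a_m$ and $b_1,\dots,b_m$, where everyone prefers red. Adjacent agents are never both red, so after renaming the sides we may assume that $a_1$ is red with probability at most $1/2$.

Build $m^2$ gadgets $A_{ij}$ on fresh ids. Obtain $G_i$ from $G_{i-1}$ by removing $a_i$, adding a new agent $z_i$ with any fixed preference, and for every $j$ joining the tail of $A_{ij}$ to $z_i$ and its head to $b_j$. Each $G_i$ is a subdivision of $K_{m,m}$, so it belongs to the class.

\paragraph{The last network.}
In $G_m$, draw the preferences of the tails independently and uniformly among the admissible ones. A tail can run $\Lambda$ as if it preferred red, and then output its true preference. This fails only if one of its two neighbors outputs that color, which has average probability at most $2/K$. So under $\Lambda$ itself a tail is red with average probability at most $\eps+2/K$. Fix admissible preferences for which the probability that some tail is red is at most $m^2(\eps+2/K)$. Use them in all the $G_i$.

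Let $\beta_i$ be the probability that no $b_j$ is red when all agents of $G_i$ follow $\Lambda$. The gadgets in $G_m$ are separated. By Lemma~\ref{lem:product}, the probability that for some $j$ all of $A_{1j},\dots,A_{mj}$ are clear is at most $1-(1-\varphi^m)^m$. If this does not happen and no tail is red, then every $b_j$ is adjacent to a red head. Hence
\[
\beta_m\ge(1-\varphi^m)^m-m^2(\eps+2/K).
\]

\paragraph{Duplication.}
In $G_{i-1}$, agent $a_i$ can simulate $z_i,A_{i1},\dots,A_{im}$ and output red, for an expected utility of $\beta_i$. So under $\Lambda$ it is red with probability at least $\beta_i-\eps$. When $a_i$ is red no $b_j$ is red, and therefore $\beta_{i-1}\ge\beta_i-\eps$. Applying this for $i=m,\dots,2$ and then considering $a_1$ gives
\[
\tfrac12\ \ge\ \beta_1-\eps\ \ge\ (1-\varphi^m)^m-m^2(\eps+2/K)-m\eps .
\]
As $K\to\infty$ and $\eps\to0$, the right side tends to $(1-2^{-m})^m\ge9/16$. For $m=2$, $\eps=1/200$ and large $K$ it exceeds $0.52$. Both are contradictions.
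\end{proof}

\section{Algorithms}\label{sec:alg}

We describe two building blocks, a duplication-proof Coloring algorithm, and an equilibrium for large rings. The proofs are in Appendix~\ref{app:alg}.

\subsection{Public Lotteries}

A \emph{procedure} assigns a finite decision tree to every network $M\in\cG$ and every choice of inputs. Each leaf is an output vector. Each inner node is a \emph{lottery} with positive rational probabilities, and it has a nonempty clique of $M$ as its \emph{hosts}. The following algorithm, \texttt{Run}, executes a procedure.

\begin{enumerate}
\item Every agent floods a record of its id, its input and the names on its links. It aborts if two of these names coincide. In the first round $t$ after which the records it holds describe exactly a network $M\in\cG$ with at most $t$ agents, it \emph{adopts} $M$.
\item It then works in blocks of $|V(M)|+1$ rounds, starting at the root of the tree of $M$. The first round of a block is a \emph{check}. The agent sends $M$ and its current node of the tree to all neighbors, and aborts unless all of them send it the same in that round. If the node is a leaf, it outputs accordingly and stops.
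\item Otherwise let $R$ be the least common denominator of the probabilities at the node. During the check, each host also sends a fresh uniform element of $\mathbb{Z}_R$ to the other hosts. The sum of its own element and those it receives determines its result.
\item In the rest of the block the result is flooded. A host keeps its own result, and any other agent takes the first one it receives. An agent aborts if a required value is missing or invalid.
\end{enumerate}

Let $C\subseteq V(M)$, and let $X$ be a set of output vectors for $C$. Suppose that an adversary adaptively picks the results of the lotteries with no host in $C$, while the other lotteries are drawn correctly. Let $\val_M(C,X)$ be the largest probability of $o_C\in X$ that it can achieve. Say that $M$ \emph{agrees with $G$ on $C$} if the agents of $C$ have the same ids, inputs, degrees and induced subgraph in both networks.

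\begin{lemma}\label{lem:run}
If all agents are honest, \texttt{Run} executes the procedure on $G$. If $C$ is connected in $G$, then $f(C,X)\le\sup_M\val_M(C,X)$, where $M\in\cG$ ranges over the networks that agree with $G$ on $C$.
\end{lemma}

A family of distributions $(\mu_G)_{G\in\cG}$ is \emph{non-signaling} if $o_A$ has the same distribution under $\mu_G$ and $\mu_M$ whenever $M$ agrees with $G$ on $A$. A procedure is \emph{neutral} if, for every connected $C$, a lottery with no host in $C$ never changes the conditional distribution of $o_C$.

\begin{corollary}\label{cor:run}
For a neutral procedure with non-signaling output, \texttt{Run} is duplication-proof.
\end{corollary}

\subsection{Duels}

The building block $\texttt{Duel}(F,\Delta)$ works on a graph $F$ of maximum degree at most $\Delta$, where $\Delta\ge2$, with a fixed order on its vertices. Every vertex $s$ starts with weight $y_s=1$. A vertex is \emph{active} if both it and one of its neighbors have positive weight. While there is an active vertex, repeat:

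\begin{enumerate}
\item If there is no active \emph{champion}, make the first active vertex the champion.
\item Let $s$ be the champion and $t$ its first neighbor of positive weight.
\begin{itemize}
\item With probability $1-1/\Delta$, multiply $y_s$ by $\Delta/(\Delta-1)$ and set $y_t=0$.
\item With probability $1/\Delta$, set $y_s=0$, multiply $y_t$ by $\Delta$, and make $t$ the champion.
\end{itemize}
\end{enumerate}

With even odds, a vertex that won all its duels would reach weight $2^\Delta$. Uneven odds and a single champion keep the weights linear in $\Delta$. Write $y^S=\prod_{s\in S}y_s$.

\begin{lemma}\label{lem:duel}
\begin{enumerate}[label=(\alph*)]
\item \texttt{Duel} stops after at most $|E(F)|$ lotteries. At that point all weights lie in $[0,\kappa_\Delta]$, the vertices of positive weight are independent, and isolated vertices of $F$ have weight $1$.
\item Let $g(y)=\sum_S g_S\,y^S$. At any moment, if the current weights are $y$, the conditional expectation of $g$ at the final weights is $\sum_{S\text{ independent}}g_S\,y^S$.
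\end{enumerate}
\end{lemma}

By (b), the expectation depends only on the vertices that appear in $g$ and the edges among them. Neither the rest of $F$ nor the order of the duels matters.

\subsection{Duplication-Proof Coloring}

The procedure starts from the ids and repeatedly shrinks the palette. An agent of degree $d$ belongs to \emph{class} $\Delta$, the least power of two that is at least $\max(2,d)$. The classes are handled one after another, each on the subgraph that it induces.

Fix a class $\Delta$, and let $q_j=2^{j+4}\Delta^2$ for $j\ge0$. The \emph{level} of an agent is the least $j\ge1$ for which its id is at most $q_j^2$. For $j$ from the highest level down to $1$, the agents of level at least $j$ perform the following step, with $q=q_{j-1}$.

\begin{enumerate}
\item The \emph{label} of an agent is $(0,\text{its id})$ if its level is $j$, and $(1,\text{its color from the previous step})$ otherwise. There are $2q_j^2=8q^2\le q^3$ possible labels. A fixed injection maps them to polynomials of degree at most $2$ over the field $\mathbb{F}_q$. An agent $a$ with polynomial $P_a$ gets the list $L_a=\{(z,P_a(z)):z\in\mathbb{F}_q\}$.
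\item Let $F$ be the graph on the \emph{entries} $(a,c)$ with $c\in L_a$, in which $(a,c)$ and $(b,c)$ are joined whenever $a$ and $b$ are neighbors. Run $\texttt{Duel}(F,\Delta)$. Each lottery is hosted by the two agents whose entries duel.
\item Each agent $a$, as the only host, draws a color from $L_a$. If $y=(y_c)_{c\in L_a}$ are the weights of its entries, it draws $c$ with probability
\begin{equation}\label{eq:phi}
\Phi_c(y)=y_c\int_0^1\prod_{c'\in L_a\setminus\{c\}}(1-t\,y_{c'})\,dt .
\end{equation}
\end{enumerate}

We identify $\mathbb{F}_q^2$ with $\{1,\dots,q^2\}$. After the last step an agent holds a color $c\le q_0^2=256\Delta^4$, and it outputs $256\Delta^4+c$.

Drawing a color in proportion to its weight would not work, since that rule is not affine in each weight and Lemma~\ref{lem:duel}(b) would not apply. The rule \eqref{eq:phi} is affine in each weight. It can be negative for general weights, but we show that it is a probability distribution for all weights that can occur.

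\begin{theorem}\label{thm:color}
On the class of all connected networks, this algorithm outputs a proper coloring in which an agent of degree $d$ has a color of at most $2^{13}d^4$, and it is duplication-proof. With honest agents it takes $O(n|E|\log \mathrm{id}_{\max})$ rounds.
\end{theorem}

The theorem also gives an equilibrium for preferences over one's own output. In the \emph{Listening} problem, each agent outputs one color per link, the frequency to which it tunes that receiver. The outputs are legal if there is a proper coloring, with the bounds of Theorem~\ref{thm:color}, such that every agent has listed the colors of its neighbors.

\begin{corollary}\label{cor:listen}
One algorithm for Listening is an equilibrium on all $2$-connected networks, for all nonnegative utilities that depend on the agent's own output and vanish on failure. Even with honest agents, Listening requires $\Omega(\log^*n)$ rounds.
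\end{corollary}

\subsection{Preferred Colors in a Large Ring}

We return to agents that want a color for themselves. Their preferences are the inputs of \texttt{Run}. An edge is a \emph{conflict} if its ends declare the same preference. Suppose that every conflict has a winner. A \emph{kernel} is a set $I$ that contains no conflict, such that every agent outside $I$ loses a conflict to a member of $I$. If the wins form no directed cycle there is exactly one kernel, since an agent belongs to it if and only if none of the agents that beat it does.

On a ring of apparent size $N$, the procedure is as follows.
\begin{enumerate}
\item Every edge hosts a lottery that picks its winner. If the declared preferences are not all equal, the odds are even. If they are all equal, the ids fix a direction around the ring, and the forward end wins with probability $\theta_N=\frac12+\frac{10}N$.
\item If the wins on conflicts form no directed cycle, let $I$ be the kernel. Otherwise some edge hosts a lottery for a uniform rotation $I$ of a fixed maximum independent set.
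\item Members of $I$ get their preferred colors. The others, in order of ids, get the least color not yet given to a neighbor.
\end{enumerate}

The bias in step 1 enlarges the kernel slightly, and it fades as the ring grows. This charges a polynomially small price for duplication, while duplication can gain only an exponentially small amount.

\begin{theorem}\label{thm:ring}
This algorithm is an ex-post equilibrium for Coloring on the class of rings with at least $100$ agents.
\end{theorem}

\section{Which Problems Need No Knowledge?}\label{sec:which}

We now describe what duplication-proof algorithms can produce. The proofs are in Appendix~\ref{app:which}. The negative statements use the full strength of the definition, which allows coalitions.

\begin{definition}[Local Family]
A family $(\mu_G)_{G\in\cG}$ is \emph{local} if it is non-signaling and \emph{$1$-dependent}. The latter means that $o_A$ and $o_B$ are independent whenever $A$ and $B$ are separated.
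\end{definition}

\paragraph{Characterization}
Locality makes no reference to messages or incentives. On chordal networks, those with no induced cycle of length at least $4$, it is the only requirement.

\begin{theorem}\label{thm:char}
\begin{enumerate}[label=(\alph*)]
\item For every class $\cG$, the output of a duplication-proof algorithm is a local family.
\item If all networks in $\cG$ are chordal, then every local family with finite supports and rational probabilities is the output of a duplication-proof algorithm.
\end{enumerate}
\end{theorem}

\paragraph{Independent Sets and Small Palettes}
For independent sets, duels reach the limit set by locality with no assumption of chordality.

\begin{theorem}\label{thm:shearer}
Let $\Delta\ge2$.
\begin{enumerate}[label=(\alph*)]
\item On the networks of maximum degree at most $\Delta$, a duplication-proof algorithm outputs an independent set that contains each agent with probability $1/\kappa_\Delta$.
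\item Even on the $2$-connected $\Delta$-regular networks, no duplication-proof algorithm outputs an independent set that contains each agent with probability at least a constant $p>1/\kappa_\Delta$, and none colors with fewer than $\kappa_\Delta$ colors.
\item On the class of all rings, there is no duplication-proof algorithm for $3$-coloring or for a maximal independent set.
\end{enumerate}
\end{theorem}

\section{Discussion}

Knowledge of $n$ lets agents catch a duplicator. Our algorithms never try to tell real agents from invented ones. They arrange that each lottery matters only to groups that contain one of its hosts or, in the ring, that a larger apparent network is slightly worse for everyone. Several questions remain.

\begin{enumerate}
\item The smallest palette of a duplication-proof coloring lies between $\kappa_\Delta$ and $O(\Delta^4)$. Is it linear in $\Delta$? Do four colors suffice on rings?
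\item Theorem~\ref{thm:char}(b) covers only chordal networks. What is the exact condition on the others?
\item For which individual priors on general networks does Coloring with preferred colors have a Bayes--Nash equilibrium? On rings, what is the least lower bound on $n$ that allows an ex-post equilibrium?
\item Our lotteries are held one at a time. How fast can a duplication-proof coloring be?
\item The lotteries rely on simultaneous messages. What remains possible in an asynchronous network?
\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{ADH} I.~Abraham, D.~Dolev, and J.~Y. Halpern. Distributed protocols for leader election: A game-theoretic perspective. In \emph{DISC}, 2013.
\bibitem{AGLS} Y.~Afek, Y.~Ginzberg, S.~Landau Feibish, and M.~Sulamy. Distributed computing building blocks for rational agents. In \emph{PODC}, 2014.
\bibitem{AMRS} Y.~Afek, Y.~Mansour, S.~Rafaeli, and M.~Sulamy. The role of a-priori information in networks of rational agents. arXiv:1910.02239, 2019.
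\bibitem{ARS} Y.~Afek, S.~Rafaeli, and M.~Sulamy. Cheating by duplication: Equilibrium requires global knowledge. arXiv:1711.04728, 2017.
\bibitem{Akbari} A.~Akbari et al. Online locality meets distributed quantum computing. In \emph{STOC}, 2025.
\bibitem{ABDR} A.~Ambainis, H.~Buhrman, Y.~Dodis, and H.~R\"ohrig. Multiparty quantum coin flipping. arXiv:quant-ph/0304112, 2003.
\bibitem{BSW} D.~Bank, M.~Sulamy, and E.~Waserman. Reaching distributed equilibrium with limited ID space. arXiv:1804.06197, 2018.
\bibitem{Douceur} J.~R. Douceur. The Sybil attack. In \emph{IPTPS}, 2002.
\bibitem{FLS} M.~Flin, L.~Li, and J.~Suomela. Quantum advantage for distributed symmetry breaking. arXiv:2609.26788, 2026.
\bibitem{FG} D.~R. Fulkerson and O.~A. Gross. Incidence matrices and interval graphs. \emph{Pacific J. Math.}, 15, 1965.
\bibitem{GGL} O.~Goldreich, S.~Goldwasser, and N.~Linial. Fault-tolerant computation in the full information model. \emph{SIAM J. Comput.}, 27, 1998.
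\bibitem{HHL} A.~E. Holroyd, T.~Hutchcroft, and A.~Levy. Finitely dependent cycle coloring. \emph{Electron. Commun. Probab.}, 23, 2018.
\bibitem{HL} A.~E. Holroyd and T.~M. Liggett. Finitely dependent coloring. \emph{Forum Math. Pi}, 4, 2016.
\bibitem{Linial} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.}, 21, 1992.
\bibitem{Naor} M.~Naor. A lower bound on probabilistic algorithms for distributive ring coloring. \emph{SIAM J. Discrete Math.}, 4, 1991.
\bibitem{Owen} G.~Owen. Multilinear extensions of games. \emph{Management Sci.}, 18, 1972.
\bibitem{Sachs} H.~Sachs. Regular graphs with given girth and restricted circuits. \emph{J. London Math. Soc.}, 38, 1963.
\bibitem{SS} A.~D. Scott and A.~D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.}, 118, 2005.
\bibitem{Shearer} J.~B. Shearer. On a problem of Spencer. \emph{Combinatorica}, 5, 1985.
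\bibitem{Timar} \'A.~Tim\'ar. Finitely dependent random colorings of bounded degree graphs. arXiv:2402.17068, 2024.
\bibitem{YM} A.~Yifrach and Y.~Mansour. Fair leader election for rational agents in asynchronous rings and networks. arXiv:1805.04778, 2018.
\end{thebibliography}

\appendix

\section{Algorithms}\label{app:alg}

\subsection{Public Lotteries}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
If all agents are honest, a set of records describes a network only when it is complete, because $G$ is connected. So everyone adopts $G$ after round $n$. In each block all hosts compute the same uniform sum, and the result reaches everyone.

Now let $C$ be honest and connected, and fix the randomness of $V\setminus C$. Call check $i$ \emph{coherent} if all earlier checks were coherent and all agents of $C$ perform their $i$th check in the same round, with the same network and the same node. An agent passes a check only if its neighbors in $C$ perform an identical check in the same round. Since $C$ is connected, all its agents produce an output only if every check up to a leaf is coherent.

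The first phase uses no honest randomness. So we may assume that the first check is coherent, with a fixed network $M$. This network contains the true record of every agent of $C$, and no cheater's name is an id in $C$. Hence $M$ agrees with $G$ on $C$.

If check $i$ is coherent, let $W_i$ be the value $\val_M(C,X)$ computed from its node onward. Otherwise let $W_i=0$. Stop the sequence when a leaf is reached. We claim that it is a supermartingale. Consider the lottery at a coherent check $i$.

If it has no host in $C$, then $W_{i+1}$ is $0$ or the value of a child, and $W_i$ is the largest value of a child.

If it has a host $h\in C$, then the elements that $h$ receives in this round are independent of its own fresh element. So the result computed by $h$ has the correct distribution. The next check is coherent only if all of $C$ moves to that child. Hence the conditional expectation of $W_{i+1}$ is at most the average value of the children, which is $W_i$.

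The sequence is nonnegative and has bounded length, and it ends at $1$ whenever $C$ outputs a vector in $X$. This event therefore has probability at most $W_1=\val_M(C,X)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:run}]
Let $C$ be connected and let $M$ agree with $G$ on $C$. Neutrality and induction from the leaves give $\val_M(C,\{x\})=\mu_M(o_C=x)$, which equals $\mu_G(o_C=x)$. So $f(C,\{x\})\le\mu_G(o_C=x)$.

The components $C_1,\dots,C_k$ of an honest set $H$ are separated. By Lemma~\ref{lem:product}, under every strategy of the cheaters,
\[
\Pr[H\text{ outputs }x]\le\prod_i\mu_G(o_{C_i}=x_{C_i}).
\]
This applies in particular to honest behavior. In that case both sides sum to $1$ over $x$, so the right side equals $\mu_G(o_H=x)$.
\end{proof}

\subsection{Duels}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
(a) A zero weight stays zero, so no edge is used twice. The process stops only when the positive vertices are independent. An inactive vertex stays inactive and keeps its weight. Every active vertex other than the champion has never dueled, and so has weight $1$.

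A champion appointed in step 1 starts with weight $1$ and wins at most $\Delta$ duels. Its weight is at most $(\frac{\Delta}{\Delta-1})^\Delta\le\kappa_\Delta$. A vertex that defeats the champion gets weight $\Delta$ and has at most $\Delta-1$ opponents left. Its weight is at most $\Delta(\frac{\Delta}{\Delta-1})^{\Delta-1}=\kappa_\Delta$.

(b) A duel preserves the expectation of each of the two weights involved. An independent set $S$ contains at most one of the two vertices, so $y^S$ is a martingale. If $S$ is not independent, the final value of $y^S$ is $0$.
\end{proof}

\subsection{Duplication-Proof Coloring}

\begin{proof}[Proof of Theorem~\ref{thm:color}]
We first show that a step is well defined and yields a proper coloring, provided that adjacent participants have different labels. That condition then holds in every step by induction, since ids are distinct and the first coordinate of a label tells ids from colors.

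\paragraph{The rule $\Phi$ is a distribution.}
The graph $F$ has maximum degree at most $\Delta$. Call an entry \emph{contested} if it is not isolated in $F$. Distinct polynomials of degree at most $2$ agree in at most two points, so an agent has at most $2\Delta$ contested entries among its $q\ge16\Delta^2$ entries. By Lemma~\ref{lem:duel}(a), the uncontested entries have weight $1$, and the contested ones have total weight $W\le2\Delta\kappa_\Delta\le6\Delta^2$. Since some weight equals $1$,
\[
\sum_c\Phi_c(y)=-\int_0^1\frac{d}{dt}\prod_c(1-ty_c)\,dt=1-\prod_c(1-y_c)=1 .
\]
Fix $c$, and let $m$ be the number of uncontested entries other than $c$. Then
\[
m\ge16\Delta^2-2\Delta-1\ge12\Delta^2+1\ge2W+1 .
\]
Expanding the product over the contested entries $c'\ne c$ gives
\[
\prod(1-ty_{c'})\ \ge\ 2-\prod(1+ty_{c'})\ \ge\ 2-e^{tW}.
\]
So the integral in \eqref{eq:phi} is at least
\[
\int_0^1(1-t)^m(2-e^{tW})\,dt\ \ge\ \frac2{m+1}-\int_0^\infty e^{-(m-W)t}\,dt=\frac2{m+1}-\frac1{m-W}\ \ge\ 0 .
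\]
Thus $\Phi$ is a distribution, and its probabilities are rational.

\paragraph{The coloring is proper.}
An agent draws only a color of positive weight, and two neighbors never both have positive weight on one color. Class $\Delta$ outputs colors in $(256\Delta^4,512\Delta^4]$, and these ranges are disjoint. Since $\Delta\le2d$, the output is at most $2^{13}d^4$.

\paragraph{The procedure is neutral and non-signaling.}
Fix a set $C$ of agents. Its \emph{data} are its ids, degrees and induced subgraph, together with the labels, weights and colors that its agents currently hold. We claim that at each stage of a step, the conditional distribution of the colors drawn by $C$ in this step is determined by its data.

During the draws this is clear, since each agent draws independently according to its own weights. During the duels, the probability that the participants $a\in C$ draw the colors $x_a$ is the conditional expectation of
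\[
g(y)=\prod_{a}\Phi_{x_a}\bigl((y_{(a,c)})_{c\in L_a}\bigr)
\]
at the final weights. The polynomial $g$ is affine in each weight and involves only entries of $C$. By Lemma~\ref{lem:duel}(b), its conditional expectation is determined by the current weights of these entries and by the edges of $F$ among them. Both are determined by the data of $C$, which proves the claim.

The data of $C$ at the start of the next step are determined by its data at the end of this one. A step with no participant in $C$ leaves them unchanged. By backward induction over the steps, the conditional distribution of $o_C$ at every stage is determined by the data of $C$, by a rule that does not depend on the rest of the network. A lottery with no host in $C$ does not change these data, so the procedure is neutral. At the start the data are just the ids, degrees and induced subgraph, so the output is non-signaling. Corollary~\ref{cor:run} now applies.

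\paragraph{Time.}
There are $O(\log\mathrm{id}_{\max})$ levels. Over all classes, each level has at most $2|E|$ duels and $n$ draws, and each lottery takes $n+1$ rounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:listen}]
Run the Coloring algorithm. Every agent knows the final leaf, and it outputs the colors of its neighbors in that leaf.

Let $v$ be the only cheater. Every neighbor $u$ of $v$ has another neighbor, which is honest. If no honest agent fails, that neighbor reports the color that $u$ holds in the Coloring algorithm. So in a legal outcome $v$ reports these colors too, and its utility is a function of the honest agents' colors. By Theorem~\ref{thm:color}, it cannot gain.

On a ring, one more round turns a solution of Listening into a coloring with a constant number of colors. Such a coloring takes $\Omega(\log^*n)$ rounds, even with randomization \cite{Linial,Naor}.
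\end{proof}

\subsection{Preferred Colors in a Large Ring}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
The coloring is proper, since $I$ contains no conflict. Let $v$ be an agent that prefers $p$, and let $H$ be the path of the other $n-1$ agents. If $v$ is honest, its utility is $\Pr[v\in I]$. If it cheats, it can get utility $1$ only on the event $X$ that no neighbor of $v$ that prefers $p$ outputs $p$. Such a neighbor outputs $p$ exactly when it is in $I$.

By Lemma~\ref{lem:run} it suffices to bound $\val_M(H,X)$ for each apparent ring $M$ that agrees with $G$ on $H$. Such a ring has $N\ge n$ agents. The $n$ lotteries on the edges that meet $H$ are drawn correctly, and we identify these edges with those of the real ring.

\paragraph{Case 1: some agent of $H$ does not prefer $p$.}
If no neighbor of $v$ prefers $p$, the honest utility is $1$. Otherwise $H$ contains two different preferences, so all odds are even, in both $G$ and $M$. Say that a neighbor $u$ \emph{blocks} $v$ if $u$ prefers $p$, wins the edge toward $v$, and is in $I$. When $u$ wins that edge, its membership in $I$ is determined by the lotteries along the run of agents behind it that prefer $p$. This run ends inside $H$. So blocking is the same event in $G$ and in $M$. The event $X$ requires that no neighbor blocks $v$, and an honest $v$ is in $I$ exactly when no neighbor blocks it. Hence $v$ cannot gain.

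\paragraph{Case 2: all agents prefer $p$.}
Let $u_n(\theta)$ be the probability that the real ring has a kernel containing $v$, when each forward end wins with probability $\theta$. There is at most one such kernel, also when the wins form a directed cycle. Consecutive members of a kernel are at distance $2$ or $3$. A single agent between two members loses to at least one of them with probability $1-\theta(1-\theta)$. Two agents between members both lose to them with probability $\theta(1-\theta)$. Different gaps involve different edges, so $u_n(\theta)$ is the coefficient of $z^n$ in
\[
\frac1{1-(1-\theta(1-\theta))z^2-\theta(1-\theta)z^3}=\frac1{(1-z)(1+\theta z)(1+(1-\theta)z)} .
\]
That is, $u_n(\theta)=\sum_{k\le n}(-1)^k\sum_{i+j=k}\theta^i(1-\theta)^j$. The full series sums to
\[
\rho(\theta)=\frac1{(1+\theta)(2-\theta)}=\frac1{9/4-(\theta-1/2)^2}.
\]
For $\theta\in[0.5,0.6]$ and $n\ge100$ we have $|u_n(\theta)-\rho(\theta)|\le\sum_{k>n}(k+1)0.6^k\le2n\cdot0.6^n$. The probability that all $n$ wins point the same way is at most $2\cdot0.6^n$. Put $\eta=(2n+2)0.6^n$. The honest utility is then at least $\rho(\theta_n)-\eta$.

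Suppose that $N=n$ and that everyone in $M$ declares $p$. Then every lottery has a host in $H$, and $X$ holds exactly when the one agent outside $H$ is in $I$. By symmetry, the probability of this does not depend on the ids, so it equals the honest utility.

For every other $M$, the odds satisfy $1/2\le\theta\le\theta_{n+1}$. If $I$ is a kernel of $M$ and $X$ holds, then $(I\cap H)\cup\{v\}$ is a kernel of the real ring. If $I$ is chosen by rotation, then all $n$ wins point the same way. Hence $\val_M(H,X)\le\rho(\theta_{n+1})+\eta$. Finally, for $n\ge100$,
\[
\rho(\theta_n)-\rho(\theta_{n+1})\ \ge\ \frac{16}{81}\Bigl(\frac{100}{n^2}-\frac{100}{(n+1)^2}\Bigr)\ >\ \frac1{n^3}\ >\ 2\eta .
\]
So $v$ cannot gain in this case either.
\end{proof}

\section{Which Problems Need No Knowledge?}\label{app:which}

\subsection{Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(a) Let $M$ agree with $G$ on $A$. In $G$, the coalition $V\setminus A$ can simulate the agents of $M$ outside $A$. Hence $\mu_M(o_A=x)\le\mu_G(o_A=x)$ for all $x$. Both sides sum to $1$, so they are equal.

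Let $A$ and $B$ be separated. Lemma~\ref{lem:product} and duplication-proofness give
\[
\mu_G(o_A=x,\ o_B=x')\le f(A,\{x\})\,f(B,\{x'\})\le\mu_G(o_A=x)\,\mu_G(o_B=x').
\]
Again the outer terms sum to $1$, so equality holds.

(b) The agents of a chordal network $M$ have an order $v_1,v_2,\dots$ in which the later neighbors of every agent form a clique \cite{FG}. Lottery $i$ draws $o_{v_i}$ from $\mu_M$, conditioned on the earlier outputs. Its hosts are $v_i$ and the later neighbors of $v_i$. By Corollary~\ref{cor:run} it suffices to prove neutrality.

Let $P=\{v_1,\dots,v_i\}$, and let $K$ be the component of $v_i$ in the subgraph induced by $P$. We claim that every agent $u\notin K$ with a neighbor in $K$ is a host of lottery $i$. Such a $u$ comes after $v_i$. Take a shortest path from $v_i$ to $u$ whose inner agents lie in $K$. If it had inner agents, the earliest of them would have two later neighbors that are not adjacent, which is impossible. So $u$ is a later neighbor of $v_i$.

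Let $C$ be connected and contain no host of lottery $i$. If $C$ meets $K$, then $C\subseteq K\setminus\{v_i\}$ by the claim, and $o_C$ is already fixed. Otherwise $K$ and $C\cup(P\setminus K)$ are separated, so their outputs are independent. Then, both before and after lottery $i$, the conditional distribution of $o_C$ is its distribution given $o_{P\setminus K}$.
\end{proof}

\subsection{Independent Sets and Small Palettes}

\begin{proof}[Proof of Theorem~\ref{thm:shearer}]
(a) Run $\texttt{Duel}(M,\Delta)$, each duel hosted by its two agents. Then each agent $a$, as the only host, joins the set with probability $y_a/\kappa_\Delta$. By Lemma~\ref{lem:duel}, this is at most $1$, the set is independent, and $a$ joins with overall probability $1/\kappa_\Delta$.

Given the final weights, the probability of any outputs on a set $C$ involves only the weights in $C$ and is affine in each of them. By Lemma~\ref{lem:duel}(b), its conditional expectation depends only on the current weights in $C$ and the subgraph that $C$ induces. So the procedure is neutral and non-signaling, and Corollary~\ref{cor:run} applies.

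(b) Suppose that the outputs of a duplication-proof algorithm mark an independent set $I$, with each agent's membership determined by its own output. By Theorem~\ref{thm:char}(a), on $\Delta$-regular networks the probability $\pi_v=\Pr[v\in I]$ depends only on the id of $v$. We prove the following.
\begin{equation}\label{eq:claim}
\text{If infinitely many ids have }\pi_v\ge p>0,\text{ then }p\le1/\kappa_\Delta .
\end{equation}

There are $2$-connected $\Delta$-regular graphs of arbitrarily large girth \cite{Sachs}. So for every $h$, one of them contains an induced complete $(\Delta-1)$-ary tree of height $h$. Give the agents of this tree ids with $\pi_v\ge p$. Let $Z_v$ be the probability that $I$ misses the subtree of $v$. If $v\in I$ then no child of $v$ is in $I$, so $1$-dependence gives
\[
Z_v=\prod_{w\text{ child of }v}Z_w\ -\ \pi_v\prod_{g\text{ grandchild of }v}Z_g .
\]
Every agent $w$ other than the root has $Z_w>0$. Otherwise take a lowest $w$ with $Z_w=0$, and its parent would have a negative value. For $v$ other than the root, put $r_v=1-Z_v/\prod_wZ_w$, with the product over the children of $v$. Then $r_v<1$ and $r_v=\pi_v/\prod_w(1-r_w)$.

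Let $t_k$ be the least $r_v$ at height $k<h$. Then $t_0\ge p$. Since $t(1-t)^{\Delta-1}\le1/\kappa_\Delta$ on $[0,1]$,
\[
t_{k+1}\ \ge\ \frac p{(1-t_k)^{\Delta-1}}\ \ge\ p\,\kappa_\Delta\,t_k .
\]
So $p(p\kappa_\Delta)^{h-1}<1$ for every $h$. This proves \eqref{eq:claim}, and with it the bound for independent sets.

In a coloring with $k$ colors, every id has a color of probability at least $1/k$, and one color serves infinitely many ids. Applying \eqref{eq:claim} to this color gives $k\ge\kappa_\Delta$.

(c) Here $\kappa_2=4$, which excludes three colors. A maximal independent set contains one of any three consecutive agents of a ring. Any three ids can be placed consecutively, so all but at most two ids have $\pi_v\ge1/3$. This contradicts \eqref{eq:claim}.
\end{proof}

\end{document}
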